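# Finite Canonical Models for PDL with Intersection and Iterated Union over Preorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional Dynamic Logic with intersection lacks the finite model property. We prove that the property holds when programs are built from preorders by intersection and iterated union $(\alpha\cup\beta)^*$, nested arbitrarily. It continues to hold under any finite set of inclusions between such programs, taken as hypotheses. Validity over finite structures coincides with validity over all preorders, with validity over topological spaces, and with derivability in a finitary calculus, and it is EXPTIME-complete. Without hypotheses, models of singly exponential size suffice. The core is a lifting theorem: every join-preserving map from a finite lattice to the preorders on a finite set is a bounded morphic image of a lattice homomorphism into the preorders on another finite set. The finite model property is lost if composition or converse is added, or if one of two atomic programs must be symmetric.

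## 1 Introduction

Propositional Dynamic Logic (PDL) is a modal logic whose modalities are indexed by programs. Much of its theory rests on one finite object. The maximally consistent subsets of a suitable finite set of formulae form a model, and this gives completeness, the finite model property and decidability at once [11, 15].

Intersection of programs breaks this argument. Satisfiability remains decidable and becomes 2EXPTIME-complete [9, 16], but finite models no longer suffice. The formula $[a^*](\langle a\rangle\top\wedge[(a;a^*)\cap\top?]\bot)$ demands an infinite $a$-path and forbids $a$-cycles on it. The completeness proofs of Balbiani and Vakarelov [3, 4] and of Balbiani [2] build infinite models.

Bruse, Kernberger and Lange [7] observe that a canonical model for intersection needs several copies of the same maximally consistent set. For the iteration-free logic they join such copies by abstract edges and refine each edge into a finite graph, called an arena. They propose to treat iteration by a similar construction over finite sets of formulae. This raises a question: when both intersection and iteration are present, under which conditions are *finitely many* copies enough?

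We show that they are enough when atomic programs are preorders and the operators are $\alpha\cap\beta$ and $\alpha\sqcup\beta=(\alpha\cup\beta)^*$. These are the meet and join of the lattice of preorders. Epistemically they are distributed and common knowledge, and topologically they combine topologies [6]. We also allow a finite set $\Gamma$ of hypotheses "$\alpha$ is included in $\beta$", so that the programs may be required to satisfy any finite lattice presentation. The results are as follows.

- For every finite $\Gamma$, a formula is derivable iff it is valid in the finite models of $\Gamma$. The same formulae are valid in all preorder models and all topological models of $\Gamma$. Validity is EXPTIME-complete, with $\Gamma$ part of the input (Theorem 15).
- This follows from a lifting theorem that holds for every finite lattice (Theorem 13).
- For $\Gamma=\emptyset$, a satisfiable formula $\varphi$ has a model with $2^{O(|\varphi|^4)}$ worlds (Theorem 16).
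- Composition, converse and a symmetric atomic program each destroy the finite model property (Proposition 1).

The only deep result we import is the theorem of Pudlák and Tůma [18] that every finite lattice embeds into a finite partition lattice.

## 2 PDL with Intersection and Iterated Union

Fix atomic propositions $p,q,\dots$ and atomic programs $a,b,\dots$. The logic $\mathrm{PDL}^{\cap,\sqcup}$ has the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid[\alpha]\varphi\qquad\qquad\alpha::=a\mid\alpha\cap\alpha\mid\alpha\sqcup\alpha .$$
Other connectives, including $\langle\alpha\rangle$, are abbreviations. An *inclusion* is an expression $\alpha\Rightarrow\beta$. Throughout, $\Gamma$ is a finite set of inclusions.

Let $\mathrm{Pre}(Z)$ be the lattice of preorders on a set $Z$. Its meet is intersection, and its join $\sqcup$ is the transitive closure of the union. For a relation $E$ we write $E[z]=\{z'\mid (z,z')\in E\}$.

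A *structure* $\mathfrak A$ on a nonempty set $Z$ assigns a subset to each proposition and a preorder to each atomic program. Each program $\alpha$ then evaluates to some $\alpha^{\mathfrak A}\in\mathrm{Pre}(Z)$. The formula $[\alpha]\varphi$ holds at $z$ iff $\varphi$ holds throughout $\alpha^{\mathfrak A}[z]$. We call $\mathfrak A$ a *model of $\Gamma$* if $\alpha^{\mathfrak A}\subseteq\beta^{\mathfrak A}$ for every $\alpha\Rightarrow\beta$ in $\Gamma$.

A *topological structure* assigns a topology to each atomic program instead. The topology of $\alpha\cap\beta$ is generated by those of $\alpha$ and $\beta$, and a set is $(\alpha\sqcup\beta)$-open iff it is open for both. The modality $[\alpha]$ denotes interior, and $\alpha\Rightarrow\beta$ says that every $\beta$-open set is $\alpha$-open. Every structure becomes a topological one, with the same true formulae and inclusions, by taking the upward closed sets as open.

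## 3 Canonical Models and Finite Models

A finite model built from consistent sets interprets $\sqcup$ correctly. However, it may interpret $\alpha\cap\beta$ by a proper subset of the intersection. Two obstacles arise when one tries to repair this with finitely many copies.

A *final $\alpha$-cluster* is a nonempty set $C$ with $\alpha^{\mathfrak A}[z]=C$ for all $z\in C$. In a finite structure every world has an $\alpha$-successor in such a cluster.

**Example 1.** Consider
$$[a\sqcup b]\big(\langle a\rangle p\wedge\langle b\rangle p\wedge(p\to\langle a\cap b\rangle\neg p)\wedge(\neg p\to[a\cap b]\neg p)\big).$$
In a finite model, some $(a\cap b)$-step from $p$ to $\neg p$ lies on an $a$-cycle, and some such step lies on a $b$-cycle. No reachable such step may lie on both. A construction must therefore control which cycles pass through each copy.

**Example 2.** Let $\Gamma=\{a\Rightarrow b\sqcup c,\ b\Rightarrow a\sqcup c\}$. Refining an $a$-edge creates $b$-edges, and refining those creates new $a$-edges. Under hypotheses, the refinement of a single edge need not terminate.

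In slightly richer settings the first obstacle cannot be overcome.

**Proposition 1.** *Let $\Gamma=\emptyset$. There is a satisfiable formula without a finite model in each of the following settings: (a) composition of programs is allowed; (b) converse is allowed; (c) there are atomic programs $a,e$, and $e$ must be symmetric.*

*Proof.* (a) Let $\xi=a\sqcup c$ and take
$$[\xi]\big(\langle\xi\rangle p\wedge(p\to\langle(a;b)\cap c\rangle q\wedge[a;(b\cap\xi)]\neg q)\big).$$
In a finite model, choose a $p$-world $u$ in a reachable final $\xi$-cluster. There are worlds $m,v$ with $u\xrightarrow{a}m\xrightarrow{b}v$, $u\xrightarrow{c}v$ and $q$ true at $v$. Both lie in the cluster, so $m\xrightarrow{b\cap\xi}v$, a contradiction.

For an infinite model take worlds $u_i,m_i,v_i$ $(i\in\mathbb N)$, with $p$ true at the $u_i$ and $q$ at the $v_i$. Generate $a$ by $u_i\to m_i\to u_{i+1}$, $b$ by $m_i\to v_i$, and $c$ by $u_i\to v_i\to u_{i+1}$. Then $b\cap\xi$ is the identity and the formula holds.

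(b) Take $[a](\langle a\rangle p\wedge\langle a\rangle\neg p\wedge(p\to[a\cap a^{-}]p))$.

(c) Take $[a](\langle a\rangle p\wedge(p\to\langle a\cap e\rangle\neg p)\wedge(\neg p\to[a\cap e]\neg p))$.

Both formulae fail if a final $a$-cluster is reachable. Both hold in $(\mathbb N,\le)$ when $p$ marks the even numbers and $e$ has the classes $\{2i,2i+1\}$. ∎

**Related constructions in the literature.** Over equivalence relations, our language is the logic DAL of Fariñas del Cerro and Orłowska [10], which Lutz proved decidable [17]. Baltag and Smets [5] treat joins of meets of equivalence relations. Shi [19] studies and axiomatises the fully nested language, for preorders as well. We claim no novelty for completeness over arbitrary structures when $\Gamma=\emptyset$. We know of no earlier proof of the finite model property for this language over preorders, with or without hypotheses.

Several of our devices have earlier sources.

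- Realising joins by attaching new paths goes back to Whitman [20] and Jónsson [14], whose representations are infinite.
- Pudlák and Tůma [18] obtain finite representations by gluing many copies of a structure. Their theorem concerns symmetric relations and prescribes no image. We need it only for edges between copies of the same world.
- Groups in which deleting generators is an endomorphism are central in [1]. We use a much simpler group of this kind, constructed below.
- The round-robin recursion in Lemma 11 resembles Zielonka's [21], and the memory in Theorem 13 is a latest appearance record [12].

## 4 Axiomatising $\mathrm{PDL}^{\cap,\sqcup}$

### 4.1 Axioms and Rules

Like the calculus of [7], ours derives both formulae and inclusions. The formula axioms are the propositional tautologies and the schemes

- (K) $[\alpha](\varphi\to\psi)\to([\alpha]\varphi\to[\alpha]\psi)$,
- (T) $[\alpha]\varphi\to\varphi$,
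- (4) $[\alpha]\varphi\to[\alpha][\alpha]\varphi$,
- (Ind) $[\alpha\sqcup\beta](\varphi\to[\alpha]\varphi\wedge[\beta]\varphi)\to(\varphi\to[\alpha\sqcup\beta]\varphi)$.

The program axioms are the members of $\Gamma$ together with $\alpha\Rightarrow\alpha$, $\alpha_1\cap\alpha_2\Rightarrow\alpha_i$ and $\alpha_i\Rightarrow\alpha_1\sqcup\alpha_2$ for $i=1,2$. The rules are modus ponens and
$$\frac{\varphi}{[\alpha]\varphi}\qquad\frac{\alpha\Rightarrow\beta}{[\beta]\varphi\to[\alpha]\varphi}\qquad\frac{\alpha\Rightarrow\beta\quad\beta\Rightarrow\gamma}{\alpha\Rightarrow\gamma}\qquad\frac{\gamma\Rightarrow\alpha\quad\gamma\Rightarrow\beta}{\gamma\Rightarrow\alpha\cap\beta}\qquad\frac{\alpha\Rightarrow\gamma\quad\beta\Rightarrow\gamma}{\alpha\sqcup\beta\Rightarrow\gamma}.$$
We write $\vdash_\Gamma$ for derivability.

**Lemma 2.** *The calculus is sound for topological models of $\Gamma$.*

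*Proof.* Only (Ind) needs comment. Let $O$ be open for both $\alpha$ and $\beta$, and let $\varphi\to[\alpha]\varphi\wedge[\beta]\varphi$ hold on $O$. The set of $\varphi$-points of $O$ is the intersection of $O$ with the $\alpha$-interior of $\varphi$, and likewise for $\beta$. So it is open for both. ∎

### 4.2 Quasi-Models

Fix a formula $\varphi$. Let $F$ be its set of subformulae, and let $T$ be the set of all subprograms occurring in $\varphi$ or $\Gamma$. We may assume $T\neq\emptyset$. A *type* is a set $w\subseteq F$ that respects the Boolean connectives and contains $\psi$ whenever it contains $[\alpha]\psi$.

**Definition 3.** A *quasi-model for $\varphi$* is a set $W$ of types, one of which contains $\varphi$, with preorders $R_\alpha$ $(\alpha\in T)$ on $W$ such that:

- (Q1) if $[\alpha]\psi\in w$ and $w\,R_\alpha\,w'$, then $[\alpha]\psi\in w'$;
- (Q2) if $[\alpha]\psi\in F\setminus w$, then $\psi\notin w'$ for some $w'\in R_\alpha[w]$;
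- (Q3) if $\emptyset\ne B\subseteq T$ and $\vdash_\Gamma\alpha\Rightarrow\bigsqcup B$, then $R_\alpha\subseteq\bigsqcup_{\beta\in B}R_\beta$.

**Lemma 4.** *If $\nvdash_\Gamma\neg\varphi$, then $\varphi$ has a quasi-model.*

*Proof.* We follow Kozen and Parikh [15]. Let $\hat w$ be the conjunction of the members of $w$ and the negations of the other members of $F$. Let $W$ consist of the types with $\hat w$ consistent. Then $\vdash_\Gamma\bigvee_{w\in W}\hat w$, so some $w\in W$ contains $\varphi$.

For any program $\alpha$, write $w\to_\alpha w'$ if $\hat w\wedge\langle\alpha\rangle\hat w'$ is consistent. Let $R_\alpha$ be the preorder generated by $\to_\alpha$. We have
$$\vdash_\Gamma\hat w\to[\alpha]\bigvee\{\hat w'\mid w\to_\alpha w'\}.\tag{1}$$
Axiom (4) gives (Q1), and (1) gives (Q2).

If $\vdash_\Gamma\alpha\Rightarrow\beta$, then $R_\alpha\subseteq R_\beta$. For (Q3) it therefore suffices to show $R_{\alpha\sqcup\beta}\subseteq R_\alpha\sqcup R_\beta$. Fix $w$, and let $\chi$ be the disjunction of all $\hat w'$ with $w'\in(R_\alpha\sqcup R_\beta)[w]$. By (1), $\vdash_\Gamma\chi\to[\alpha]\chi\wedge[\beta]\chi$. By (Ind), $\vdash_\Gamma\chi\to[\alpha\sqcup\beta]\chi$. Distinct types are incompatible, so every $\to_{\alpha\sqcup\beta}$-successor of $w$ lies in $(R_\alpha\sqcup R_\beta)[w]$. ∎

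**Lemma 5.** *Whether $\varphi$ has a quasi-model is decidable in time exponential in $|\varphi|+|\Gamma|$.*

*Proof.* Derivability of inclusions is the uniform word problem for lattices, which is decidable in polynomial time [8]. So all instances of (Q3) can be listed in exponential time.

Start with all types and the largest preorders satisfying (Q1). Repeatedly delete a type violating (Q2), or intersect some $R_\alpha$ with the right side of a violated instance of (Q3). This stops after exponentially many steps, and every quasi-model is contained in every stage. Hence a quasi-model exists iff a type containing $\varphi$ survives. ∎

A quasi-model can be indexed by a lattice. Let $L$ consist of the programs $\bigsqcup B$ with $\emptyset\neq B\subseteq T$, modulo derivable inclusion in both directions, together with a new least element $0$. This is a finite join-semilattice with a least element, hence a lattice. If $\alpha\cap\beta\in T$, it is the meet of $\alpha$ and $\beta$ in $L$. Put $R_0=\mathrm{id}$ and $R_{\bigsqcup B}=\bigsqcup_{\beta\in B}R_\beta$. By (Q3), this is a well-defined map $L\to\mathrm{Pre}(W)$, and it preserves joins.

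## 5 A Finite Canonical Model for $\mathrm{PDL}^{\cap,\sqcup}$

In Sections 5.1–5.4, $L$ is any finite lattice, with least element $0$, and $W$ is any finite nonempty set. We fix a map $R\colon L\to\mathrm{Pre}(W)$ with $R_{x\vee y}=R_x\sqcup R_y$.

### 5.1 Networks and Detours

**Definition 6.** A *network* is a finite directed multigraph in which each node $i$ has a label $\lambda(i)\in W$ and each edge has a *cost* in $L$. An edge from $i$ to $k$ of cost $t$ must satisfy $\lambda(i)\,R_t\,\lambda(k)$.

*Paths* follow the direction of edges, while *walks* may ignore it. The cost of either is the join of the costs of its edges. We write $i\leadsto_x k$ if some path from $i$ to $k$ has cost $\le x$. The set $U_x(o)$ consists of the nodes joined to $o$ by a walk of cost $\le x$. An *$(r,s)$-path* is a path each of whose edges has cost $\le r$ or cost $\le s$. A network is

- *tight* if $i\leadsto_x k$ and $i\leadsto_y k$ imply $i\leadsto_{x\wedge y}k$;
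- *saturated* if, for every edge from $i$ to $k$ of cost $\le r\vee s$, there is an $(r,s)$-path from $i$ to $k$;
- *convex at $o$* if $i\leadsto_x k$ whenever $i,k\in U_x(o)$ and there is any path from $i$ to $k$.

Tightness says that the paths from $i$ to $k$, if there are any, have a least cost. We denote it by $d(i,k)$. In a tight saturated network, $x\mapsto{\leadsto_x}$ is a lattice homomorphism. Convexity is what will allow cycles to be closed outside a network without harming tightness.

**Definition 7.** An edge is *idle* if its ends have the same label. A *rule* is a pair $\varrho=(r,s)\in L^2$, and $|\varrho|=r\vee s$.

A *site* is a pair $h=(e,\varrho)$, where $e\colon u\to v$ is an edge of cost $\le|\varrho|$. Its *kind* is $(\lambda(u),\lambda(v),\varrho)$. The site is *filled* if there is a path from $u$ to $v$ each of whose edges has cost $\le r$, has cost $\le s$, or is idle of cost $\le|\varrho|$. A *hole* is an unfilled site whose edge is not idle.

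In general, a *kind* is a triple $(w,w',\varrho)$ with $w\,R_{|\varrho|}\,w'$. A *detour* of this kind is a tight network with an *entry* $p$ labelled $w$ and an *exit* $q$ labelled $w'$. It must be convex at $p$ and contain an $(r,s)$-path from $p$ to $q$. To *attach* it at a site of its kind is to add idle edges $u\to p$ and $q\to v$, both of cost $|\varrho|$. This fills the site.

Since $R_{r\vee s}=R_r\sqcup R_s$, every kind has a *simple* detour, consisting of just one $(r,s)$-path with distinct nodes.

**Lemma 8 (Attachment Lemma).** *Attaching a new detour $D$ at a site of a tight network $S$ gives a tight network. If $S$ is convex at $o$, so is the result.*

*Proof.* Let the site be $(e\colon u\to v,\varrho)$ and put $y=|\varrho|$. In a path or walk between nodes of $S$, an excursion into $D$ costs at least $y$ and can be replaced by $e$ or omitted. So $\leadsto_x$ and $U_x(o)$ do not change on $S$.

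From $i\in D$ to $k\in S$, the least cost is $d_D(i,q)\vee y\vee d_S(v,k)$. The opposite direction is dual. For $i,k\in D$, the paths that leave $D$, if there are any, have least cost
$$x=d_D(i,q)\vee y\vee d_S(v,u)\vee d_D(p,k).$$
Then $i,k\in U_x(p)$ within $D$. If there is also a path from $i$ to $k$ inside $D$, convexity gives $d_D(i,k)\le x$. This proves tightness.

For convexity, let $i,k\in U_x(o)$ be joined by a path. We may assume that one of them lies in $D$. Then $y\le x$ and $u,v\in U_x(o)$. Moreover, $q$ and all nodes of $D\cap U_x(o)$ lie in $U_x(p)$ within $D$. Cut the path at the two new edges, and replace each piece by one of cost $\le x$, using convexity of $S$ or of $D$. ∎

### 5.2 Sharing Detours

Filling a hole creates new holes. To make the process finite, one detour must serve many sites. A path can then enter a detour from one site and leave it at another. We use a group to control such paths.

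For a word $\sigma$, let $\le_\sigma$ be the least preorder on its letters such that $h\le_\sigma h'$ whenever an occurrence of $h$ precedes an occurrence of $h'$.

**Lemma 9.** *Let $H$ be a finite set and $M\ge2$. There is a finite group $G$, generated by elements $g_h$ $(h\in H)$ of order $M$, with the following property. If two words $\sigma,\sigma'$ over $H$ have the same value in $G$, then this is also the value of a word $\omega$ such that*

1. *every letter of $\omega$ occurs in both $\sigma$ and $\sigma'$;*
2. *if $h$ precedes $h'$ in $\omega$, then $h\le_\sigma h'$ and $h\le_{\sigma'}h'$.*

*Proof.* We define groups $G_A$ with generators indexed by $A\subseteq H$. Let $G_\emptyset$ be trivial and $G_{\{h\}}=\mathbb Z/M$. For $|A|\ge2$, let $G_A$ be the subgroup generated by the elements $g_h$ $(h\in A)$ in
$$\prod_{B,C}\,G_B\wr G_C .$$
Here $(B,C)$ ranges over the pairs of disjoint nonempty subsets of $A$, and $\wr$ is the regular wreath product. If $h\in B$, the $(B,C)$-component of $g_h$ is the corresponding generator of $G_B$, placed at the identity coordinate. If $h\in C$, it is the corresponding generator of the top group $G_C$. Otherwise it is trivial.

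Let $A'\subseteq A$. Deleting the letters outside $A'$ induces a homomorphism $G_A\to G_{A'}$. Indeed, for $\emptyset\neq A'\neq A$ it is the projection to the top group of the factor $(A\setminus A',A')$.

The inclusion of letters induces a homomorphism $G_{A'}\to G_A$, necessarily injective. We show this by induction on $|A|$. In the factor $(B,C)$, the letters of $A'$ generate a copy of $G_{B\cap A'}\wr G_{C\cap A'}$. If both intersections are nonempty, this is one of the factors defining $G_{A'}$. Otherwise it is an image of $G_{A'}$ under deletion. In both cases it satisfies all relations of $G_{A'}$.

Put $G=G_H$. For each $A$, deleting the letters outside $A$ is an endomorphism $\pi_A$ of $G$. For disjoint $B,C$, nontrivial elements of $G_B$ and $G_C$ never commute, as the factor $(B,C)$ shows.

Now let $\sigma,\sigma'$ have value $\gamma$. The preorder $\le_\sigma$ is total. If its classes are $A_1<\dots<A_k$, then $\sigma$ is a concatenation of words over $A_1,\dots,A_k$ in this order, so $\gamma=\prod_i\pi_{A_i}\gamma$. Likewise $\gamma=\prod_j\pi_{B_j}\gamma$ for the classes $B_j$ of $\le_{\sigma'}$. With $\gamma_{ij}=\pi_{A_i\cap B_j}\gamma$ we obtain
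$$\gamma=\prod_i\prod_j\gamma_{ij}=\prod_j\prod_i\gamma_{ij}.$$
Suppose $i<i'$ and $j>j'$. Deleting all letters outside $(A_i\cap B_j)\cup(A_{i'}\cap B_{j'})$ shows that $\gamma_{ij}$ and $\gamma_{i'j'}$ commute. So one of them is trivial. Thus the pairs $(i,j)$ with $\gamma_{ij}\ne1$ form a chain in the product order. Concatenating words over $A_i\cap B_j$ for these $\gamma_{ij}$ gives $\omega$. ∎

**Lemma 10 (Sharing Lemma).** *Let $S$ be tight, let $H$ be a set of its sites, and let $D_h$ be a detour of the kind of $h$ for each $h\in H$. Take $G$ from Lemma 9 and put $K_h=\langle g_h\rangle$. Form the copies $S\times\{g\}$ for $g\in G$. For each $h$ and each coset $gK_h$, attach a single new copy of $D_h$ at the site $h$ of all copies of $S$ indexed by that coset. The resulting network is tight.*

*Proof.* Let $S^+$ be $S$ with each $D_h$ attached once. It is tight by Lemma 8. Write $p_h,q_h$ for the entry and exit of $D_h$. The new network is a union of copies of $S^+$ indexed by $G$. Its nodes are pairs $(i,g)$, where for $i\in D_h$ we identify $(i,g)$ with $(i,g')$ iff $gK_h=g'K_h$. It projects onto $S^+$, preserving costs.

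Take paths of costs $x$ and $x'$ from $(i,g)$ to $(k,g')$. If these two nodes lie in a common copy of $S^+$, project both paths and use tightness of $S^+$. So assume they do not.

Let the first path visit copies of $D_{h_1},\dots,D_{h_m}$, in this order. It can change its copy of $S^+$ only during these visits. Hence $g^{-1}g'$ is the value of a word $\sigma=h_1^{n_1}\cdots h_m^{n_m}$ with positive exponents. The path does not stay within one detour, so it uses an attaching edge of every detour it visits. In $S^+$ we therefore have, for every letter $h$ of $\sigma$,
$$p_h\leadsto_x q_h,\qquad i\leadsto_x q_h,\qquad p_h\leadsto_x k,\qquad\text{and}\quad i\leadsto_x p_h\ \text{ if } i\notin D_h .$$
If $h\ne h'$ and $h$ precedes $h'$ in $\sigma$, the path shows $q_h\leadsto_x p_{h'}$. By transitivity and the first relation above, this holds for all distinct $h\le_\sigma h'$.

The second path gives a word $\sigma'$ with the same properties for $x'$. Take $\omega$ from Lemma 9. Merging equal adjacent letters turns it into a sequence $f_1,\dots,f_l$ with $g^{-1}g'\in K_{f_1}\cdots K_{f_l}$. By our assumption $l\ge1$, and $i\notin D_{f_1}$ if $l=1$.

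If $l=1$, consider the chain $i\leadsto p_{f_1}\leadsto k$. If $l\geq2$, consider
$$i\leadsto q_{f_1}\leadsto p_{f_2}\leadsto q_{f_2}\leadsto\cdots\leadsto p_{f_l}\leadsto k .$$
Each step holds for both $x$ and $x'$, hence for $x\wedge x'$. This gives a path in $S^+$ of cost $\le x\wedge x'$ that meets $D_{f_1},\dots,D_{f_l}$ in order. Changing copies inside these detours lifts it to a path from $(i,g)$ to $(k,g')$. ∎

### 5.3 Construction of Finite Arenas

For a set $Y$ of rules, a *$Y$-hole* is a hole whose rule lies in $Y$.

**Lemma 11.** *Let $Y$ be a set of rules and $\tau=\bigvee_{\varrho\in Y}|\varrho|$. Every kind with rule in $Y$ has a detour without $Y$-holes in which all costs are $\le\tau$.*

*Proof.* We use induction on $n=|Y|$. The case $n=0$ is vacuous. Let $Y=\{\varrho_1,\dots,\varrho_n\}$ and put $\varrho_{n+i}=\varrho_i$.

*Step 1: moving the holes away from the entry.* For each kind $\kappa$ with rule in $Y$, start with a simple detour and give its nodes *depth* $0$. For $i=1,\dots,2n$, do the following.

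1. At every $(Y\setminus\{\varrho_i\})$-hole, attach a new detour given by the induction hypothesis. Its nodes get depth $i-1$.
2. Every remaining $Y$-hole has rule $\varrho_i$. Attach a new simple detour at each. Its nodes get depth $i$.

After round $i$, all $Y$-holes lie in the simple detours of depth $i$. Call the final network $S_\kappa$. It is a detour of kind $\kappa$ by Lemma 8, and its costs are $\le\tau$. Each of its edges either keeps the depth, or joins depths $i-1$ and $i$ and has cost $|\varrho_i|$.

*Step 2: closing up.* Let $S$ be the disjoint union of the $S_\kappa$, and let $H$ be its set of $Y$-holes. If $H=\emptyset$, we are done. Otherwise take $G$ from Lemma 9 with $M=|H|+1$. The number of pairs $(h,gK_h)$ is $|H|\,|G|/M<|G|$. So there is an injection $f$ from these pairs into $G\setminus\{1\}$.

Let $\kappa(h)$ be the kind of $h$. Form a network $C$ from $S\times G$ by attaching, at the site $h$ of each copy $g$, the existing detour $S_{\kappa(h)}\times\{f(h,gK_h)\}$. Only idle edges are added, and $C$ has no $Y$-holes.

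Given a kind $\kappa$, take one more copy of $S_\kappa$, called the *top*. For each of its $Y$-holes $h$, take a new copy of $C$ and attach its part $S_{\kappa(h)}\times\{1\}$ at $h$. Call the result $D$. It has no $Y$-holes, and its costs are $\le\tau$. We call the attaching edges added in Step 2 *closing edges*. Each joins a node of depth $2n$ with a node of depth $0$.

*Step 3: $D$ is tight.* Unroll $D$ to a graph on $D\times\mathbb Z$, calling the second coordinate the level. A closing edge joins depth $2n$ on level $l$ with depth $0$ on level $l+1$. All other edges keep the level. Paths of $D$ lift to this graph.

Since $f$ is injective and omits $1$, two consecutive levels form a disjoint union of networks of three sorts:

- the top with new detours attached;
- networks as in Lemma 10;
- isolated copies of some $S_{\kappa'}$.

So any two consecutive levels form a tight network.

Take two paths in $D$ with the same endpoints. If one has cost $\tau$, the other is at most as expensive and there is nothing to prove. Otherwise lift both from a common node. Define the *height* of $(i,l)$ as $(2n+1)l+\mathrm{depth}(i)$. A path whose height changes by $n+1$ uses an edge of cost $|\varrho|$ for every $\varrho\in Y$, and so has cost $\tau$.

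Both lifts therefore stay within distance $n$ of their initial height, and so they lie within the same two consecutive levels. Their final heights are congruent modulo $2n+1$ and differ by at most $2n$, so they end at the same node. Tightness of the two levels gives a path whose cost is below both costs. It projects to $D$.

*Step 4: $D$ is convex at the entry $p$ of the top.* For $x\ge\tau$ the condition is trivial. Otherwise $|\varrho_i|\not\le x$ for some $i\le n$. Then $U_x(p)$ lies in the top, at depths below $i$, and equals the corresponding set in $S_\kappa$. A path between nodes of the top can be turned into one inside the top, by replacing each excursion into a copy of $C$ by the edge at which that copy is attached. Convexity of $S_\kappa$ now applies. ∎

It remains to treat idle edges. We use the following form of the Pudlák–Tůma theorem [18]: *for every finite lattice $L$ there is an injective lattice homomorphism $\theta$ from $L$ into the lattice of equivalence relations on some finite set.*

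A *link* is a triple $\ell=(w,t,w')$ with $t\in L$ and $w\,R_t\,w'$.

**Lemma 12 (Arena Lemma).** *For every link $\ell=(w,t,w')$ there is a tight saturated network $A_\ell$ with a node $s_\ell$ labelled $w$, such that $A_\ell$ is convex at $s_\ell$ and $s_\ell\leadsto_t k$ for some node $k$ labelled $w'$.*

*Proof.* Start with one edge of cost $t$ from $s_\ell$ to a node labelled $w'$. At each hole attach a detour from Lemma 11, with $Y$ the set of all rules. The result is tight, is convex at $s_\ell$, and has no holes. Lower the cost of every idle edge $u\to v$ to $d(u,v)$. This changes neither $\leadsto_x$ nor $U_x(s_\ell)$, and it creates no holes.

For $y\in L$ we define an unlabelled network $X_y$. Its nodes are the tuples of points indexed by the pairs in $\theta(y)$. Two tuples are joined in both directions by an edge of cost $x$ if they are $\theta(x)$-related in every coordinate. This network is tight because $\theta$ preserves meets. It is saturated because $\theta$ preserves joins and coordinates can be changed one at a time. Let $o$ and $o'$ be the tuples of first and second components. Then $o\leadsto_x o'$ iff $\theta(y)\subseteq\theta(x)$, so $d(o,o')=y$. We keep only the connected component of $o$.

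We replace the idle edges present so far, one at a time. Let $e\colon u\to v$ have cost $y=d(u,v)$. Take two copies $X,X'$ of $X_y$, with all nodes labelled $\lambda(u)$. Identify their nodes $o$ with $u$ and $v$ respectively. Delete $e$, and add a *bridge* of cost $0$ from $o'$ in $X$ to $o'$ in $X'$. The least cost of getting from $u$ to $v$ over the bridge is $y$. So $\leadsto_x$ and $U_x(s_\ell)$ are unchanged on the old nodes.

For a node $i$ of $X$ or $X'$, let $\bar i$ be $u$ or $v$ respectively, and let $\|i\|$ be its distance from $\bar i$ within its copy. For old nodes put $\bar i=i$ and $\|i\|=0$. Distances in $X_y$ are symmetric, so within each copy
$$d(i,o')\vee y=\|i\|\vee y.\tag{2}$$
The paths from $i$ to $k$ that contain an old node have least cost
$$\|i\|\vee d(\bar i,\bar k)\vee\|k\|.\tag{3}$$
Indeed, suppose the part before the first old node crosses the bridge. By (2), it costs at least as much as going to $u$ and then along $e$. The part after the last old node is dual.

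A path without old nodes stays in one copy or leads from $X$ to $X'$. In the first case, the distance from $i$ to $k$ within that copy is at most $\|i\|\vee\|k\|$. In the second, the cheapest direct route over the bridge costs at most $\|i\|\vee y\vee\|k\|$. Both bounds equal (3), so a least cost always exists. Thus tightness is preserved.

The argument for (3), applied to walks, shows that $i\in U_x(s_\ell)$ implies $\bar i\in U_x(s_\ell)$ and $\|i\|\le x$. Also, $i$ reaches $k$ iff $\bar i$ reaches $\bar k$. So (3) shows that convexity is preserved.

After all replacements, every idle edge lies in a copy of some $X_y$ or has cost $0$. If its cost is $\le r\vee s$, it can therefore be replaced by an $(r,s)$-path. There are still no holes, so the same is true of every other edge. ∎

### 5.4 Construction of the Canonical Model

**Theorem 13 (Lifting Theorem).** *Let $L$ be a finite lattice, $W$ a finite nonempty set, and $R\colon L\to\mathrm{Pre}(W)$ a map preserving binary joins. There are a finite set $Z$, a map $E\colon L\to\mathrm{Pre}(Z)$ preserving binary joins and meets, and a surjection $\lambda\colon Z\to W$ such that*
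$$\lambda(E_x[z])=R_x[\lambda(z)]\qquad\text{for all }x\in L,\ z\in Z.\tag{4}$$

*Proof.* Let $A$ be the disjoint union of the arenas $A_\ell$. For a node $j$ of $A_\ell$ that is reachable from $s_\ell$, put $c(j)=d(s_\ell,j)$.

A *memory* consists of a list of all nodes of $A$, without repetitions, and one bit for each node. The memory $m\cdot j$ arises from $m$ by moving $j$ to the front of the list and flipping its bit.

The network $Z$ contains a copy $\{m\}\times A$ for each memory $m$. It also has a *jump* of cost $0$ from $(m,j)$ to $(m\cdot j,s_\ell)$ whenever $\lambda(j)=\lambda(s_\ell)$. Put $E_x={\leadsto_x}$.

The network $Z$ is saturated, and $\lambda$ is onto. In (4), the inclusion $\subseteq$ holds in every network, and $\supseteq$ follows by jumping to the arena of the relevant link. It remains to prove tightness.

Cut a path from $(m,i)$ to $(m',k)$ at its jumps. The last nodes of the pieces form its *itinerary* $J=j_1\cdots j_l$, where $j_l=k$. The least cost of a path with this itinerary is
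$$\mathrm{cost}(J)=d(i,j_1)\vee c(j_2)\vee\dots\vee c(j_l).\tag{5}$$
We show that any two itineraries $J,J'$ between the same nodes have comparable costs.

We have $m\cdot J=m'\cdot k=m\cdot J'$. The sets of letters of $J$ and of $J'$ are both initial segments of the list in this memory. So we may assume that every letter of $J'$ occurs in $J$.

Suppose first that $j_1$ occurs again in $J$, and let $x=\mathrm{cost}(J)$. Then $c(j)\le x$ for every letter $j$ of $J$, hence for every letter of $J'$. Let $A_\ell$ be the arena containing $i$, $j_1$ and $j_1'$. We have $j_1'\in U_x(s_\ell)$. We also have $i\in U_x(s_\ell)$, by a walk through $j_1$. Convexity gives $d(i,j_1')\le x$, so $\mathrm{cost}(J')\le x$.

Suppose now that $j_1$ occurs only once in $J$. Then it is the last element of the initial segment belonging to $J$. Its bit has been flipped, so it occurs in $J'$. Hence $J$ and $J'$ have the same letters. If $j_1'$ occurs again in $J'$, the previous case applies with the roles exchanged. Otherwise $j_1'$ is also the last element of the segment. Then $j_1'=j_1$, and the costs are equal. ∎

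The hypothesis on $R$ is also necessary. If $E$ preserves joins and $\lambda$ is a surjection satisfying (4), then projecting and lifting paths shows that $R$ preserves joins.

### 5.5 Soundness and Completeness

**Lemma 14 (Truth Lemma).** *Let $(W,R)$ be a quasi-model for $\varphi$, let $\mathfrak A$ be a structure on $Z$, and let $\lambda\colon Z\to W$ satisfy $\lambda(\alpha^{\mathfrak A}[z])=R_\alpha[\lambda(z)]$ for all $\alpha\in T$ and $z\in Z$. Then $\psi\in F$ holds at $z$ iff $\psi\in\lambda(z)$.*

*Proof.* By (Q1), (Q2) and the definition of types, $[\alpha]\psi\in w$ iff $\psi$ belongs to every member of $R_\alpha[w]$. The claim follows by induction on formulae. ∎

**Theorem 15.** *For a finite set $\Gamma$ of inclusions and a formula $\varphi$ of $\mathrm{PDL}^{\cap,\sqcup}$, the following are equivalent:*

1. *$\vdash_\Gamma\varphi$;*
2. *$\varphi$ is valid in all topological models of $\Gamma$;*
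3. *$\varphi$ is valid in all preorder models of $\Gamma$;*
4. *$\varphi$ is valid in all finite preorder models of $\Gamma$.*

*Deciding this, given $\Gamma$ and $\varphi$, is EXPTIME-complete.*

*Proof.* Lemma 2 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate.

Suppose that $\neg\varphi$ has a quasi-model. Index it by the lattice $L$ of Section 4.2 and apply Theorem 13. Interpret each atomic program $a\in T$ by $E_a$ and all others by the identity. Let $p$ hold at $z$ iff $p\in\lambda(z)$.

Since $E$ is a lattice homomorphism, induction gives $\alpha^{\mathfrak A}=E_\alpha$ for all $\alpha\in T$. Since $E$ is monotone, $\mathfrak A$ is a model of $\Gamma$. By Lemma 14, $\neg\varphi$ holds at some world, so statement 4 fails.

With Lemma 4 this proves $4\Rightarrow1$. It also shows that all four statements say that $\neg\varphi$ has no quasi-model, so Lemma 5 gives the upper bound. Hardness holds already for $\Gamma=\emptyset$ and the programs $a$, $b$, $a\sqcup b$, since this is two-agent S4 with common knowledge [13]. ∎

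Shi [19] asks what happens when the programs must form a modular or a distributive lattice. Over preorders and finitely many atomic programs, Theorem 15 settles the distributive case. The free distributive lattice on these programs is finite, and we can take its meet and join tables as $\Gamma$.

### 5.6 Small Models without Hypotheses

The models above are very large. When $\Gamma=\emptyset$, arenas can be built by recursion on programs, as in [7]. They need not be convex. We compensate by letting the memory choose the arena.

**Theorem 16.** *Every formula $\varphi$ of $\mathrm{PDL}^{\cap,\sqcup}$ that is satisfiable over preorders, with $\Gamma=\emptyset$, has a model with $2^{O(|\varphi|^4)}$ worlds.*

*Proof.* Take a quasi-model for $\varphi$, indexed by $L$, and let $n=|T|$. An *age order* is a linear order of $T$, from oldest to youngest.

*Gadgets.* Fix an age order. The *gadget* of a link $(w,\alpha,w')$ with $\alpha\in T$ has a source, a target, and a *main edge* of cost $\alpha$ between them. All its other nodes are *inner*.

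- If $\alpha$ is atomic, there is nothing else.
- If $\alpha=\beta\cap\gamma$, add the gadgets of $(w,\beta,w')$ and $(w,\gamma,w')$ with the same source and target.
- If $\alpha=\beta\sqcup\gamma$, add a *chain* of gadgets in series from source to target. It follows a sequence of at most $|W|+1$ links of costs $\beta$ and $\gamma$ from $w$ to $w'$. The first two links are $(w,\beta,w)$ and $(w,\gamma,w)$, in some order. If some $\delta\in T$ has $\alpha\not\le\delta$, take the oldest such $\delta$ and begin with a link whose cost is $\not\le\delta$.

A gadget has at most $(|W|+2)^n$ edges. By induction, every path from its source to its target costs at least $\alpha$.

Consider a gadget with source $s$. Every inner node $i$ is a junction of some chain. The *trail* of $i$ follows main edges to the end of that chain, continues likewise in the enclosing chain, and so on up to the target. The trail of $s$ is the main edge, and the trail of the target is empty.

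A node $k$ reachable from $i$ lies on the trail of $i$, or is an inner node of the gadget of a trail edge. Let $k^i$ be $k$ in the first case, and the source of that edge in the second. Every path from $i$ to $k$ passes through all trail nodes up to $k^i$, and the trail is a cheapest way to do so. By induction, gadgets are therefore tight, with $d(i,k)=d(i,k^i)\vee d(k^i,k)$.

Put $c(j)=d(s,j)$. Let $c^+(j)$ be the join of $c(j)$ and the costs of all subgadgets, including the whole gadget, that have $j$ as an inner node. We need two facts.

**(A)** *If $i$ reaches $j$ and $k$, then $d(i,k)\le d(i,j)\vee c^+(j)\vee c(k)$.*

This is trivial for $i=s$. Otherwise, the trail of $i$ costs at most $d(i,j)$ up to $j^i$. Its later edges lie in chains of subgadgets having $j$ as an inner node, so they cost at most $c^+(j)$. Finally $d(k^i,k)\le c(k)$, because every path from $s$ to $k$ passes through $k^i$.

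**(B)** *If $\delta$ is the oldest member of $T$ with $c^+(j)\not\le\delta$, then $c(j)\not\le\delta$.*

Suppose $c(j)\le\delta$. Then there is an innermost subgadget that has $j$ as an inner node and has cost $\eta\not\le\delta$. The program $\eta$ is not an intersection, since the component containing $j$ would also have cost $\not\le\delta$. So $\eta$ is a join. Moreover, $\delta$ is the oldest member of $T$ not above $\eta$. Hence the first gadget of its chain has cost $\not\le\delta$, and by our choice $j$ is not an inner node of it. Every path from $s$ to $j$ crosses this first gadget, contradicting $c(j)\le\delta$.

*Memories.* A *step* is a node $j$ of the gadget of some link, built for some age order. It *blocks* $\delta\in T$ if $c(j)\not\le\delta$. It is *$\delta$-risky* if $c^+(j)\not\le\delta$. A memory now has three parts, which a step updates as follows.

- An age order. The programs that the step blocks move to the young end, keeping their relative order.
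- For each $\delta\in T$, a counter modulo $n+1$. It is incremented if the step is $\delta$-risky.
- A *record*, which is a sequence of at most $n^2$ steps. The step is appended. Then an entry is kept iff, for some $\delta$, it is among the last $n$ entries that are $\delta$-risky.

Define $Z$ and its jumps as in Theorem 13, where the copy belonging to a memory consists of the gadgets built for its age order. There are $2^{O(|\varphi|^2)}$ steps, so $|Z|\le2^{O(|\varphi|^4)}$. Costs of itineraries are again given by (5). The *tail* of an itinerary consists of all its steps but the first.

By (B), an $\alpha$-risky step that does not block $\alpha$ blocks a program older than $\alpha$. That program then becomes younger than $\alpha$. Consequently:

**(C)** *A run of consecutive steps of an itinerary, none of which blocks $\alpha$, contains at most $n-1$ steps that are $\alpha$-risky.*

In particular, the last step of an itinerary that blocks $\alpha$ survives in the final record.

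*Intersections.* Let $J,J'$ be itineraries from $(m,i)$ to the same node, with costs $\le\alpha$ and $\le\beta$ respectively, where $\alpha,\beta\in T$. We claim that one of them has cost below both $\alpha$ and $\beta$. They produce the same memory. Their surviving steps form suffixes of its record, of lengths $l$ and $l'$.

Suppose $l=l'$ and both first steps survive. Then $j_1=j_1'$, and the surviving steps of the two tails coincide. No step in the tail of $J$ blocks $\alpha$, so none in the tail of $J'$ does. Hence $\mathrm{cost}(J')\le\alpha$.

Otherwise we may assume, by symmetry, that $l'<l$, or that $l'=l$ and $j_1$ does not survive. Every surviving step of $J'$ then occurs in the tail of $J$. So no step of $J'$ blocks $\alpha$. By (C), each itinerary has at most $n$ steps that are $\alpha$-risky, and all of these survive.

If $j_1$ were $\alpha$-risky, it would survive, and so $l'<l$. Then $J$ would have more $\alpha$-risky steps than $J'$, by a number between $1$ and $n$. This contradicts the equality of the counters. So $c^+(j_1)\le\alpha$. Now (A) gives $d(i,j_1')\le\alpha$, and again $\mathrm{cost}(J')\le\alpha$. This proves the claim.

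*The model.* Interpret each atomic $a\in T$ by $\leadsto_a$, and propositions by the labels. Induction and the claim give $\alpha^{\mathfrak A}\subseteq{\leadsto_\alpha}$ for all $\alpha\in T$. Conversely, a gadget edge of cost $\beta$ lies in $\beta^{\mathfrak A}$ by construction, and jumps lie in every program of $T$. Since $\Gamma=\emptyset$, the inequality $\beta\le\alpha$ implies $\beta^{\mathfrak A}\subseteq\alpha^{\mathfrak A}$. So $\alpha^{\mathfrak A}={\leadsto_\alpha}$. Equation (4) holds for members of $T$ as before, and Lemma 14 applies. ∎

The bound is optimal up to the polynomial in the exponent. Already S4 has satisfiable formulae of size $O(m^2)$ whose models need $2^m$ worlds [13].

## 6 Conclusion

Over preorders, intersection and iterated union can be realised with finitely many copies of each consistent type, under any finite set of inclusions between programs. Two mechanisms make this possible. Shared detours end the refinement of edges, and a finite memory ensures that the cycles of a finite model create no unintended intersections. By Proposition 1, the result does not extend to composition, to converse, or to mixtures of preorders and equivalence relations.

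Two questions remain open here. For nonempty $\Gamma$ our construction gives no elementary bound on the size of models, and we do not know whether one exists. We also treat only finite $\Gamma$, so the case in which all programs must satisfy the modular law is not covered.

## References

1. K. Auinger, J. Bitterlich, M. Otto. Finite approximation of free groups with an application to the Henckell–Rhodes problem. arXiv:2208.03273.
2. P. Balbiani. Eliminating unorthodox derivation rules in an axiom system for iteration-free PDL with intersection. *Fundam. Inform.* 56, 2003.
3. P. Balbiani, D. Vakarelov. Iteration-free PDL with intersection: a complete axiomatization. *Fundam. Inform.* 45, 2001.
4. P. Balbiani, D. Vakarelov. PDL with intersection of programs: a complete axiomatization. *J. Appl. Non-Classical Logics* 13, 2003.
5. A. Baltag, S. Smets. Learning what others know. arXiv:2109.07255.
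6. J. van Benthem, D. Sarenac. The geometry of knowledge. In *Aspects of Universal Logic*, 2004.
7. F. Bruse, D. Kernberger, M. Lange. A canonical model construction for iteration-free PDL with intersection. GandALF 2016. arXiv:1609.04093.
8. S. Cosmadakis. The word and generator problems for lattices. *Inform. and Comput.* 77, 1988.
9. R. Danecki. Nondeterministic propositional dynamic logic with intersection is decidable. LNCS 208, 1985.
10. L. Fariñas del Cerro, E. Orłowska. DAL: a logic for data analysis. *Theoret. Comput. Sci.* 36, 1985.
11. M. Fischer, R. Ladner. Propositional dynamic logic of regular programs. *J. Comput. Syst. Sci.* 18, 1979.
12. Y. Gurevich, L. Harrington. Trees, automata, and games. STOC 1982.
13. J. Halpern, Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artif. Intell.* 54, 1992.
14. B. Jónsson. On the representation of lattices. *Math. Scand.* 1, 1953.
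15. D. Kozen, R. Parikh. An elementary proof of the completeness of PDL. *Theoret. Comput. Sci.* 14, 1981.
16. M. Lange, C. Lutz. 2-ExpTime lower bounds for propositional dynamic logics with intersection. *J. Symb. Logic* 70, 2005.
17. C. Lutz. PDL with intersection and converse is decidable. CSL 2005.
18. P. Pudlák, J. Tůma. Every finite lattice can be embedded in a finite partition lattice. *Algebra Universalis* 10, 1980.
19. C. Shi. Logic of (common or distributed) knowledge. arXiv:2511.22385.
20. P. Whitman. Lattices, equivalence relations, and subgroups. *Bull. Amer. Math. Soc.* 52, 1946.
21. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoret. Comput. Sci.* 200, 1998.
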